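# Beats between the state delays and the dwell time of 2D discrete switched systems under asynchronous switching

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how the dwell time that a 2D discrete switched system of Roesser type actually needs depends on its horizontal and vertical state delays $d_h$ and $d_v$. The gains are fixed, there is no parameter uncertainty, the controller follows each switch with a bounded lag, and every matched subsystem is strongly stable independently of the delays. Under a nondegeneracy condition, which excludes at most countably many scalar multiples of any system, the minimum dwell time is shown to be, for all large delays, within a constant factor of $1+|ad_h-bd_v|$. The pair $(a,b)$ of nonnegative integers may depend on the delays, but it belongs to a finite set. Every pair occurs for some system. The average dwell time behaves differently: for all large delays, and without the nondegeneracy condition, its threshold for exponential growth is within a constant factor of $1$, $d_h$ or $d_v$. An example is solved exactly for both thresholds.

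## 1. Introduction

In the Roesser model [1], one part of the state travels horizontally and the other vertically. A delayed Roesser model therefore has two delays, $d_h$ and $d_v$, which need not be related.

Switched systems are commonly kept stable by imposing a dwell time or an average dwell time [2]. This approach also covers asynchronous switching, where the controller changes mode later than the plant [3]. Switched 2D systems were studied in [4]. Huang and Xiang [5] combined switching along the lines $i+j=m$, two state delays and a lagging controller. Their sufficient condition always requires an average dwell time greater than $\bar d=\max\{d_h,d_v\}$.

For 1D switched delay systems, sufficient dwell times that depend on the delay are given in [6], and sufficient conditions for a delay-independent dwell time are given in [7]. Rational relations between delays are known to affect the stability of difference equations [8, Ch. 9], and Chitour, Mazanti and Sigalotti [9] extended this theory to arbitrary switching. Dwell time and average dwell time are known to have different thresholds even without delays [10]. These works do not determine how the true thresholds grow with two delays, and we know of no earlier result that does.

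We therefore ask whether it is really the larger delay that sets the dwell time. In general it is not. A signal that passes $a$ times through the horizontal delay and a signal that passes $b$ times through the vertical delay meet the switching law at instants about $|ad_h-bd_v|$ apart. We call this number a *beat*. Stability can depend on whether two switches fit inside one beat.

For long delays, bounded lags and strongly delay-independently stable matched subsystems, we prove that the beats give all possible orders of the minimum dwell time of a nondegenerate system (Theorem 2). For the average dwell time, only the orders $1,d_h,d_v$ are possible, even in degenerate cases (Theorem 3). Every beat is realized by some system (Theorem 4).

We represent solutions by sums over paths, as in [9], and use matrix inequalities of Bochi [11] with the graph lifting of [12]. The main new step turns growth in a limit model into a finite switching pattern that destabilizes the system for all sufficiently long delays of the same arithmetic type.

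Section 2 states the problem and two lemmas. Section 3 proves the upper bound and the two classifications. Section 4 solves the example, and Section 5 concludes.

**Notations**: $\|\cdot\|$ is the Euclidean or induced norm, and $\rho(\cdot)$ is the spectral radius. $I_h,I_v$ are the identity matrices of sizes $n_1,n_2$, and $n=n_1+n_2$. We put $\underline N=\{1,\dots,N\}$, $D_h=d_h+1$, $D_v=d_v+1$ and $\bar D=\bar d+1$. The standard basis of $\mathbb Z^3$ is $e_0,e_1,e_2$, and $|g|=g_0+g_1+g_2$ for $g\in\mathbb Z_+^3$. We write $f\asymp f'$ if $f/f'$ stays between two positive constants, and $f\ll f'$ if $f/f'\to0$.

## 2. Problem formulation and preliminaries

We study the closed loop of [5] without uncertainty:

$$\begin{bmatrix}x^h(i+1,j)\\x^v(i,j+1)\end{bmatrix}=\left(A^{\sigma(m)}+B^{\sigma(m)}K^{\sigma'(m)}\right)\begin{bmatrix}x^h(i,j)\\x^v(i,j)\end{bmatrix}+A_d^{\sigma(m)}\begin{bmatrix}x^h(i-d_h,j)\\x^v(i,j-d_v)\end{bmatrix}.\tag{1}$$

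Here $i,j\ge0$, $m=i+j$, $x^h\in\mathbb R^{n_1}$ and $x^v\in\mathbb R^{n_2}$. The modes of the plant and the controller are $\sigma,\sigma'\in\underline N$. The boundary data are $x^h(i,j)$ for $-d_h\le i\le0$ and $x^v(i,j)$ for $-d_v\le j\le0$. They vanish when $j$, respectively $i$, exceeds a fixed bound.

The matrices and a lag bound $\Delta\in\mathbb Z_+$ are fixed while the delays vary. We write $\omega(m)=(\sigma(m-1),\sigma'(m-1))$ for the pair of modes that produces the line $i+j=m$.

**Definition 1** A *signal* $\omega:\mathbb Z\to\underline N^2$ is specified by its modes, its switching instants $m_\kappa$, and lags $0\le\Delta_\kappa\le\Delta$ with $m_\kappa+\Delta_\kappa<m_{\kappa+1}$. After a switch from $k$ to $l\ne k$ at $m_\kappa$, it takes the mismatched value $(l,k)$ on $[m_\kappa,m_\kappa+\Delta_\kappa)$ and the matched value $(l,l)$ until the next switch. At all other instants it is matched.

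Whether a map is a signal can be checked on windows of $\Delta+2$ consecutive instants.

**Definition 2** $S(\tau)$ is the set of signals whose switches are at least $\tau$ apart. $S(N_0,\tau_a)$ is the set of signals with at most $N_0+p/\tau_a$ switches in any $p$ consecutive instants. For either kind of set, let

$$\lambda(S)=\limsup_{m\to\infty}\frac1{2m}\ln\sup\sum_{i+j=m}\|x(i,j)\|^2,$$

where the supremum is over $\omega\in S$ and boundary data of unit norm. Thus $\lambda(S)<0$ means exponential stability, uniformly over $S$.

**Definition 3** The *minimum dwell time* and the *critical average dwell time* are

$$\tau^*=\min\{\tau\in\mathbb Z,\ \tau\ge1:\lambda(S(\tau))<0\},\qquad \tau_a^*=\sup\{\tau_a\ge1:\lambda(S(N_0,\tau_a))>0\text{ for some }N_0\}.$$

We put $\tau_a^*=1$ if the second set is empty. Note that $\tau_a^*$ is the threshold for exponential growth.

The following strong form of delay-independent stability is assumed throughout Section 3. Nothing is assumed about the mismatched subsystems.

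**Assumption 1** For every $k\in\underline N$ and all $Z=diag\{z_1I_h,z_2I_v\}$, $W=diag\{w_1I_h,w_2I_v\}$ with $|z_1|=|z_2|=|w_1|=|w_2|=1$,

$$\rho\left(Z(A^k+B^kK^k+A_d^kW)\right)<1.$$

**Remark 1** Assumption 1 holds whenever the matched inequality (25) of [5] is feasible for one pair of delays. Indeed, evaluating its Schur complement at $(x,Wx)$ shows that $A^k+B^kK^k+A_d^kW$ contracts a block-diagonal quadratic norm, and $Z$ preserves that norm.

We next introduce sums over paths. A *time axis* is a totally ordered abelian group $T$ with a surjective homomorphism $t:\mathbb Z^3\to T$ such that each $t(e_j)$ is positive and each fibre of $t$ meets $\mathbb Z_+^3$ in a finite set. The *actual axis* is $T=\mathbb Z$ with

$$t_d(g)=g_0+g_1D_h+g_2D_v.$$

For $|z|=1$, put $Z=diag\{zI_h,I_v\}$ and

$$M_0(k,l)=Z(A^k+B^kK^l),\quad M_1(k,l)=ZA_d^k\,diag\{I_h,0\},\quad M_2(k,l)=ZA_d^k\,diag\{0,I_v\}.$$

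Let $\omega:T\to\underline N^2$. A *path* moves in $T$ by the steps $t(e_0),t(e_1),t(e_2)$. A step of kind $j$ arriving at $v$ has weight $M_j(\omega(v))$, and weights are multiplied with later steps on the left. A path has *count* $g$ if it contains $g_j$ steps of kind $j$. Let $G^\omega(g;s)$ be the total weight of the paths from $s$ with count $g$. For $|w|=1$ define

$$H^\omega(y,s)=\sum_{g\in\mathbb Z_+^3,\ t(g)=y-s}w^{g_1}G^\omega(g;s).\tag{2}$$

On the actual axis we always take $w=z^{d_h}$.

One identity will be used twice. Let $s=v_0<v_1<\dots<v_J\le y$, and let $\omega^0,\omega^1$ agree on $(s,y]$ except at $v_1,\dots,v_J$. For $\epsilon\in\{0,1\}^J$, let $\omega^\epsilon$ equal $\omega^{\epsilon_i}$ at $v_i$ and $\omega^0$ elsewhere. Then

$$\sum_\epsilon(-1)^{J-\epsilon_1-\dots-\epsilon_J}H^{\omega^\epsilon}(y,s)=H^{\omega^0}(y,v_J)X_J\cdots X_1,\qquad X_i=\left(H^{\omega^1}-H^{\omega^0}\right)(v_i,v_{i-1}).\tag{3}$$

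This holds because a path that misses some $v_i$ cancels from the sum, while the remaining paths factor at the points $v_i$.

**Lemma 1** On the actual axis, $\lambda(S)=\limsup_m\frac1m\ln\sup_{\omega\in S,\,|z|=1}\|H^\omega(m,0)\|$.

**Proof** Put $\hat x_m=\sum_{i=0}^mx(i,m-i)z^i$, and $\hat x_m=0$ for $m<0$. By (1),

$$\hat x_m=M_0\hat x_{m-1}+z^{d_h}M_1\hat x_{m-D_h}+M_2\hat x_{m-D_v}+f_m,\tag{4}$$

with the matrices evaluated at $\omega(m)$. The term $f_m$ is linear in the boundary data and vanishes outside a fixed finite range. Hence $\hat x_m=\sum_sH^\omega(m,s)f_s$. Parseval's identity and the shift invariance of $S$ give the inequality $\le$.

Conversely, if the only nonzero datum is $x(0,0)$, then $\hat x_m=H^\omega(m,0)x(0,0)$ and $\|\hat x_m\|^2\le(m+1)\sum_{i+j=m}\|x(i,j)\|^2$. ∎

**Lemma 2** Let $V$ be a finite set, $n_0\ge1$ and $n'=n_0|V|$. Let $X_1,\dots,X_{n'}$ be complex $n_0\times n_0$ matrices of norm at most $\eta$ with $X_{n'}\cdots X_1\ne0$. Given $\pi_0,\dots,\pi_{n'}\in V$, regard $X_i$ as an edge from $\pi_{i-1}$ to $\pi_i$. Then some closed walk $i_1,\dots,i_J$ satisfies

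$$\rho(X_{i_J}\cdots X_{i_1})^{1/J}\ge c_0\,\eta^{1-n'}\|X_{n'}\cdots X_1\|,$$

where $c_0>0$ depends only on $n'$.

**Proof** Theorems A and B of [11] together state the following. For a bounded set $\Sigma$ of complex $n'\times n'$ matrices,

$$\|\Sigma^{n'}\|\le C\|\Sigma\|^{n'-1}\max_{1\le J\le J_0}\rho(\Sigma^J)^{1/J}.$$

Here $C,J_0$ depend only on $n'$, $\Sigma^J$ is the set of products of length $J$, and the norm and spectral radius of a set are suprema. Apply this to the matrices $E_{\pi_i\pi_{i-1}}\otimes X_i$, where the $E_{\pi\pi'}$ are matrix units. A product of these has nonzero spectral radius only along a closed walk. ∎

## 3. Main results

### 3.1. An upper bound

**Lemma 3** There are $\theta\in(0,1)$ and $C_0>1$, depending only on the matrices in (1), with the following property. On any time axis, let an interval $I$ be partitioned into $J$ subintervals, each of which is a single point or carries a constant matched value of $\omega$. Then for $s\in I$ and $|z|=1$,

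$$\sum_{g:\ s+t(g)\in I}\theta^{-|g|}\|G^\omega(g;s)\|\le C_0^J.\tag{5}$$

**Proof** Let $G_k(g)$ be the path sum for the constant value $(k,k)$. It is the coefficient of $\xi^g$ in $(\xi_0M_0+\xi_1M_1+\xi_2M_2)^{|g|}$. For unimodular $\xi_j$, the matrix in parentheses has the form in Assumption 1. By compactness its powers decay exponentially, uniformly in $\xi$ and $z$. Cauchy's estimate then gives $\theta<1$ and $C_1\ge1$ with $\sum_g\theta^{-|g|}\|G_k(g)\|\le C_1$.

A path visits the subintervals in order. It either skips a later subinterval, or enters it by one step and then moves inside it. Group the paths by their entering steps and by their counts inside each subinterval. The inside sums are the matrices $G_k(g)$, or the identity for a single point. Each subinterval thus contributes a factor of at most $C_0=C_1(1+3\theta^{-1}\max\|M_j\|)$, which we enlarge if necessary so that $C_0>1$. ∎

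An interval of the actual axis containing $\chi$ switches has such a partition with $J\le(\chi+1)(\Delta+1)$.

**Theorem 1** Under Assumption 1 there is an integer $C$, depending only on the matrices in (1), such that $\lambda(S(N_0,\tau_a))<0$ for all $N_0$ whenever $\tau_a\ge C(\Delta+1)\bar D$. In particular, $\tau^*$ and $\tau_a^*$ are at most $C(\Delta+1)\bar D$.

**Proof** A path from $0$ to $m$ has at least $m/\bar D$ steps. So (5) gives

$$\|H^\omega(m,0)\|\le C_0^{(\chi+1)(\Delta+1)}\theta^{m/\bar D},\qquad\chi\le N_0+(m+1)/\tau_a.$$

Take $C>\ln C_0/|\ln\theta|$, and note that $S(\tau)\subset S(1,\tau)$. ∎

**Remark 2** The order $\Delta\bar D$ is attained. Let a single horizontal component be active, with $(A^1,B^1,K^1)=(0,2,0)$, $(A^2,B^2,K^2)=(2,-2,1)$ and $A_d^1=A_d^2=1/2$. Switch every $\Delta+(\Delta-1)D_h$ steps with lag $\Delta\ge2$. At $z=1$ all weights are nonnegative, and one path gains the factor $2^\Delta2^{-(\Delta-1)}=2$ per switch.

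**Remark 3** In the notation of [5, Theorem 1], the conditions $\mu_1\mu_2(\alpha/\beta)^{\bar d}\ge1$ and $\lambda^*<|\ln\alpha|$ force an average dwell time above $\bar d(1+\ln\beta/|\ln\alpha|)$. For $d_h=d_v=d$, the matrix inequalities there imply $\alpha^{d+1}>\rho(A_d^k)^2$ and $\beta>\rho(A^l+B^lK^k)^2$. That bound is therefore at least quadratic in $d$ if some $A_d^k$ is not nilpotent and some mismatched matrix has spectral radius above one. The bound of Theorem 1 is always linear.

### 3.2. Limit models for long delays

Consider a sequence of delays $d^\nu=(d_h^\nu,d_v^\nu)$ and of numbers $\tau_\nu$, with $d_h^\nu,d_v^\nu,\tau_\nu\to\infty$. Write $t_\nu=t_{d^\nu}$.

**Definition 4** The sequence is *separated* if:

**(i)** for each $g\in\mathbb Z^3$, $t_\nu(g)$ is eventually constant or tends to $+\infty$ or $-\infty$;

**(ii)** for each $g$, $|t_\nu(g)|/\tau_\nu$ tends to $0$ or $\infty$, and the latter happens for some $g$.

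For a separated sequence put

$$\Gamma_0=\{g:t_\nu(g)=0\text{ eventually}\},\qquad\Gamma_1=\{g:t_\nu(g)=o(\tau_\nu)\}.$$

The *limit axis* is $T=\mathbb Z^3/\Gamma_0$, ordered by the eventual sign of $t_\nu$, with $t$ the quotient map. After dropping finitely many $\nu$, every $t_\nu$ is well defined on $T$. We identify $\mathbb Zt(e_0)$ with $\mathbb Z$. Every other element $v\in T$ has $|t_\nu(v)|\to\infty$.

The cosets of $\Gamma_1/\Gamma_0$ are intervals of $T$, called *clusters*. Under $t_\nu$, two given points of one cluster are much closer than $\tau_\nu$. Points of different clusters are much farther apart than $\tau_\nu$.

The group $\Gamma_1$ is proper, contains $e_0$, and contains $g$ whenever it contains a nonzero multiple of $g$. It has no element with $g_1,g_2>0$, since both delays would then be $o(\tau_\nu)$. This leaves the following *types*.

- **Type $*$.** Here $\Gamma_1=\mathbb Ze_0$ and $\Gamma_0=0$.
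- **Type $(a,b,c)$.** Here $\Gamma_1=\mathbb Ze_0+\mathbb Z(0,a,-b)$ with coprime $a,b\ge0$, and $aD_h^\nu-bD_v^\nu\to c\in\mathbb Z\cup\{\pm\infty\}$. If $c$ is infinite, $\Gamma_0=0$. If $c$ is finite, then $a,b>0$ and $\Gamma_0=\mathbb Z(-c,a,-b)$.

In all cases, distinct points of a fibre of $t$ have distinct coordinates $g_1$. Moreover, points $g,g'\in\mathbb Z_+^3$ of one fibre satisfy $|g'|\le C|g|$, with $C$ depending only on the type. In particular $T$ is a time axis.

A *pattern* on a cluster is a map built as in Definition 1 from finitely many switching points of that cluster. A *limit signal* is a map $T\to\underline N^2$ that restricts to a pattern on each cluster, with no relation required between different clusters. It is *slow* if every cluster contains at most one switch.

**Definition 5** The *radius* of a type is

$$r=\limsup_{p\to\infty}\ \sup\left\{\|G^\omega(g;0)\|^{1/p}:\ |g|=p,\ |z|=1,\ \omega\text{ slow}\right\}.$$

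System (1) is *nondegenerate* if no type has radius $1$.

**Remark 4** The radius is well defined because the type determines $\Gamma_0$, $\Gamma_1$ and the order inside each cluster. Multiplying all $A^k,B^k,A_d^k$ by $\gamma>0$ multiplies every radius by $\gamma$. There are countably many types, so the scaled system is nondegenerate for all but countably many $\gamma$.

**Lemma 4** If a separated sequence has $r<1$, then $\lambda(S(\tau_\nu/2))<0$ at the delays $d^\nu$ for all large $\nu$.

**Proof** Choose $p$ such that $\sum_{|g|=p}\|G^\omega(g;0)\|\le1/2$ for all slow $\omega$ and all $z$. Let $F=\{t(g):g\in\mathbb Z_+^3,\ |g|\le p\}$. We claim that for large $\nu$, every $\omega\in S(\tau_\nu/2)$ and every $s\in\mathbb Z$, the map $f\mapsto\omega(s+t_\nu(f))$ on $F$ extends to a slow limit signal.

The points of $F$ in one cluster are mapped into an interval of length $o(\tau_\nu)$. Even when enlarged by $\Delta$ on both sides, this interval contains at most one switch. If it contains none, use a constant pattern. Suppose it contains a switch $m$.

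- If $|s+t_\nu(f)-m|\le\Delta$ for one of these points $f$, place the limit switch at $f+(m-s-t_\nu(f))$, with the same modes and lag.
- Otherwise none of the points is mismatched. Place a switch with zero lag at the first point mapped beyond $m$, if there is one.

For large $\nu$, the map $t_\nu$ preserves order and integer differences on $F$, and makes all other differences larger than $2\Delta$ in modulus. So these patterns take the required values, which proves the claim.

Hence $\sum_{|g|=p}\|G^\omega(g;s)\|\le1/2$ on the actual axis for every $s$. Cutting paths into pieces of $p$ steps gives $\sum_{|g|=q}\|G^\omega(g;s)\|\le C2^{-q/p}$. A path from $0$ to $m$ has at least $m/\bar D$ steps, so Lemma 1 completes the argument. ∎

For the opposite direction we need a finite object that can be carried over to the actual axis.

**Definition 6** A *certificate* on a limit axis consists of unimodular $z,w$, points $0=v_0<v_1<\dots<v_J=L$ in distinct clusters, and two $L$-periodic limit signals $\omega^0,\omega^1$ that agree outside $\{v_1,\dots,v_J\}+\mathbb ZL$, such that the matrices $X_i$ in (3) satisfy

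$$\rho(X_J\cdots X_1)>2^J.\tag{6}$$

It is *slow* if both signals are slow.

**Lemma 5** Suppose that the limit axis of a separated sequence has a certificate. Then there is $\chi$ such that $\lambda(S(\chi,t_\nu(L)/\chi))>0$ at the delays $d^\nu$ for all large $\nu$. If the certificate is slow, then also $\lambda(S(\tau_\nu))>0$ for all large $\nu$.

**Proof** Let $F$ be the finite set of points on paths from $v_{i-1}$ to $v_i$, $1\le i\le J$. Choose points $0=y_0<\dots<y_q=L$, one in each cluster that meets $F$, including all the $v_i$.

We build an actual signal. Near $t_\nu(y_j)$, copy the pattern on the cluster of $y_j$: each switch $v$ becomes a switch at $t_\nu(v)$ with the same modes and lag. Midway between $t_\nu(y_j)$ and $t_\nu(y_{j+1})$, insert a switch with zero lag if one is needed to join the copies. Repeat with period $L_\nu=t_\nu(L)$. At each marked instant in $t_\nu(v_i)+\mathbb ZL_\nu$, the pattern of either $\omega^0$ or $\omega^1$ may be chosen independently.

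For large $\nu$ every choice gives a signal, and each individual choice affects only its marked instant. On $t_\nu(F)$ these signals reproduce the values of the limit signals. They have at most $\chi$ switches in any $L_\nu+1$ consecutive instants, with $\chi$ independent of $\nu$, so they belong to $S(\chi,L_\nu/\chi)$. If the certificate is slow, they also belong to $S(\tau_\nu)$.

Choose $z_\nu\to z$ with $z_\nu^{d_h^\nu}=w$, which is possible because $d_h^\nu\to\infty$. Let $X_i^\nu$ be the matrices in (3) for the actual signals at the frequency $z_\nu$. Fix a large $p$. For large $\nu$, a count with $|g|\le p$ satisfies $t_\nu(g)=t_\nu(v_i-v_{i-1})$ exactly when $t(g)=v_i-v_{i-1}$. The contribution of these counts to $X_i^\nu$ therefore tends to $X_i$. By Lemma 3, the counts with $|g|>p$ contribute at most $2C_0^{(\chi+1)(\Delta+1)}\theta^p$. Letting $p\to\infty$ shows that $X_i^\nu\to X_i$.

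Thus $\rho_\nu=\rho(X_J^\nu\cdots X_1^\nu)>2^J$ for large $\nu$. By (3), the matrix $(X_J^\nu\cdots X_1^\nu)^j$ is a signed sum of $2^{jJ}$ matrices $H^\omega(jL_\nu,0)$, each given by one of the constructed signals. One of them has norm at least $(\rho_\nu/2^J)^j$. Now apply Lemma 1. ∎

**Lemma 6** If a separated sequence has $r>1$, then its limit axis has a slow certificate.

**Proof** *Step 1: a nearly extremal path sum.* Put $\phi(g)=g_1+g_2$ for type $*$, and $\phi(g)=bg_1+ag_2$ for type $(a,b,c)$. Then $\phi$ is defined on $T$ and is constant on clusters. A step increases $\phi$ by at least one if it changes cluster.

A path with $\phi(g)=p$ thus changes cluster at most $p$ times. Applying Lemma 3 inside each visited cluster gives, for slow $\omega$,

$$\sum_{\phi(g)=p}\theta^{-|g|}\|G^\omega(g;0)\|\le C_2^{p+1}\tag{7}$$

with a constant $C_2$. Define

$$h(p)=\sup_{|z|=1,\ \omega\text{ slow}}\ \sum_{\phi(g)=p}\|G^\omega(g;0)\|,\qquad\mu=\limsup_{p\to\infty}\frac1p\ln h(p).$$

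By (7), $\mu<\infty$. Since $r>1$, there are $r_1>1$ and slow path sums with $|g|\to\infty$ and $\|G^\omega(g;0)\|\ge r_1^{|g|}$. For these, (7) forces $\phi(g)\to\infty$, while $\phi(g)=O(|g|)$. Hence $\mu>0$.

From now on, $p\to\infty$ along a sequence with $h(p)=e^{\mu p+o(p)}$. The definition of $\mu$ gives

$$h(p')\le e^{\mu p'+o(p)}\quad\text{uniformly for }0\le p'\le p.\tag{8}$$

By (7), the counts with $|g|>C_3p$ contribute at most $1$ to $h(p)$ if $C_3$ is large. So there are $z$, a slow $\omega$, and a count $g$ with $\phi(g)=p$ and $|g|\le C_3p$, such that $\|G^\omega(g;0)\|\ge e^{\mu p-o(p)}$. Put $y=t(g)$. The matrix $G^\omega(g;0)$ is a coefficient of the polynomial (2) in $w$. By Cauchy's estimate we can fix a unimodular $w$ with

$$\|H^\omega(y,0)\|\ge e^{\mu p-o(p)}.\tag{9}$$

The set $F$ of points on paths from $0$ to $y$ has $O(p^3)$ elements.

*Step 2: moves.* A *move* changes a pattern with one switch at exactly one point. It either lowers the lag by one, or shifts a switch with zero lag one unit to the left. Its *label* is the ordered pair of patterns before and after the move, translated so that the changed point is $0$. The set $V$ of labels is finite.

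Any pattern with at most one switch can be turned into the constant $(1,1)$ by moves and by changes that do not affect its values on $F$. First lower the lag to zero. Then, as long as the cluster has a point of $F$ to the left of the switch, take the last such point $f$. Relocate the switch to $f+1$, which does not affect $F$, and shift it to $f$ by a move. At the end the pattern agrees on $F$ with a constant $(l,l)$. If $l\ne1$, repeat this with a switch from $l$ to $1$ placed to the right of the points of $F$ in the cluster.

Clusters that miss $F$ need no moves. In total, $O(p^3)$ moves suffice for all clusters.

*Step 3: forcing the paths through marked points.* Put $J=n|V|+1$ and $q=\lfloor p/(2J+1)\rfloor$. Consider the bands

$$\Sigma_i=\{v\in T:(2i-1)q<\phi(v)\le2iq\},\qquad1\le i\le J.$$

Each is a union of clusters. For $U\subset\{1,\dots,J\}$, let $\omega_U$ be the slow signal obtained by replacing $\omega$ with $(1,1)$ on the bands indexed by $U$.

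Let $i\in U$. For large $p$, every path from $0$ to $y$ meets $\Sigma_i$. Cut it at the steps by which it enters and leaves that band. The two outer parts increase $\phi$ by at most $p-q$ in total. The middle part sees a constant matched mode, so the norms of its path sums have a bounded total by Lemma 3. By (8),

$$\|H^{\omega_U}(y,0)\|\le e^{\mu(p-q)+o(p)}\qquad(U\ne\emptyset).$$

Since $\mu>0$, this and (9) show that $Y=\sum_U(-1)^{|U|}H^{\omega_U}(y,0)$ has norm at least $e^{\mu p-o(p)}$.

The matrix $Y$ is a mixed difference, with one difference taken in each band. Expand each difference as a telescoping sum along the chain of Step 2. Changes that do not affect $F$ contribute zero. So $Y$ is a signed sum of $O(p^{3J})$ mixed differences, each involving one move in every band. One of them has norm at least $e^{\mu p-o(p)}$.

Let its moves occur at $v_i\in\Sigma_i$, with labels $\pi_i$. As it is nonzero, some path passes through all the $v_i$. Therefore $0=v_0<v_1<\dots<v_J<y$, and (3) gives slow signals $\omega^0,\omega^1$ with

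$$\|H^{\omega^0}(y,v_J)X_J\cdots X_1\|\ge e^{\mu p-o(p)}.\tag{10}$$

*Step 4: closing up.* Put $\tilde X_i=e^{-\mu\phi(v_i-v_{i-1})}X_i$. By (8), these matrices and $e^{-\mu\phi(y-v_J)}H^{\omega^0}(y,v_J)$ have norms at most $e^{o(p)}$. So (10) yields $\|\tilde X_J\cdots\tilde X_2\|\ge e^{-o(p)}$.

Apply Lemma 2 to these $n|V|$ matrices, with $\tilde X_i$ an edge from $\pi_{i-1}$ to $\pi_i$. We obtain a closed walk $i_1,\dots,i_{J'}$ with $\rho(\tilde X_{i_{J'}}\cdots\tilde X_{i_1})^{1/J'}\ge e^{-o(p)}$. Since $\phi(v_i-v_{i-1})\ge q$,

$$\rho(X_{i_{J'}}\cdots X_{i_1})^{1/J'}\ge e^{\mu q-o(p)}>2$$

for large $p$. Fix such a $p$.

Lay translates of the segments $[v_{i-1},v_i]$ end to end in the order of the walk, and repeat periodically. On clusters strictly inside a segment, keep the original patterns. On the cluster of a junction, use the two patterns of the label shared by the adjacent segments. On any remaining cluster, use $(1,1)$. This defines two slow periodic limit signals that differ only at the junctions. Their matrices in (3) are $X_{i_1},\dots,X_{i_{J'}}$, so (6) holds. ∎

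### 3.3. The minimum dwell time

**Theorem 2** Let system (1) satisfy Assumption 1 and be nondegenerate. There is an integer $R$, depending only on the matrices and on $\Delta$, with the following property. For all $d_h,d_v\ge R$ there are integers $0\le a,b\le R$ such that

$$R^{-1}\left(1+|ad_h-bd_v|\right)\le\tau^*(d_h,d_v)\le R\left(1+|ad_h-bd_v|\right).\tag{11}$$

**Proof** Suppose not. Then there are delays $d_h^\nu,d_v^\nu\ge\nu$ such that $\tau_\nu=\tau^*(d^\nu)$ satisfies

$$\frac{\tau_\nu}{1+|ad_h^\nu-bd_v^\nu|}\notin[1/\nu,\nu]\qquad\text{for all }0\le a,b\le\nu.\tag{12}$$

The case $a=b=0$ gives $\tau_\nu\to\infty$. Pass to a diagonal subsequence along which Definition 4(i) holds and $|t_\nu(g)|/\tau_\nu$ converges in $[0,\infty]$ for every $g$.

If one of these limits were finite and positive, then $\tau_\nu\asymp|g_1d_h^\nu+g_2d_v^\nu|$. For $g_1g_2\le0$ this contradicts (12) directly. For $g_1g_2>0$ it gives $\tau_\nu\asymp\bar d^\nu$, which contradicts (12) with $(a,b)=(1,0)$ or $(0,1)$. By Theorem 1 the limits are not all zero. The subsequence is therefore separated.

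Let $r$ be the radius of its type. If $r<1$, Lemma 4 gives exponential stability at dwell time $\tau_\nu/2$, contrary to the minimality of $\tau_\nu$. If $r>1$, Lemmas 6 and 5 give $\lambda(S(\tau_\nu))>0$, contrary to the definition of $\tau_\nu$. The case $r=1$ is excluded by nondegeneracy. ∎

Close to a rational ratio of the delays, two radii decide which order occurs.

**Corollary 1** Let Assumption 1 hold, and let $a,b\ge0$ be coprime. Let both delays tend to infinity in such a way that $\delta=ad_h-bd_v\to c\in\{+\infty,-\infty\}$ and $|\delta|\ll\bar d$. Let $r_*$ and $r$ be the radii of the types $*$ and $(a,b,c)$. Then

$$\tau^*\asymp1\ \text{ if }r_*<1,\qquad\tau^*\asymp|\delta|\ \text{ if }r<1<r_*,\qquad\tau^*\asymp\bar d\ \text{ if }r>1.$$

**Proof** Any choice $1\ll\tau_\nu\ll|\delta|$ gives a separated sequence of type $*$. Any choice $|\delta|\ll\tau_\nu\ll\bar d$ gives one of type $(a,b,c)$. We already know that $1\le\tau^*=O(\bar d)$. If one of the other asserted bounds failed along a subsequence, such a $\tau_\nu$ could be chosen on the wrong side of $\tau^*$. This would contradict Lemma 4 for an upper bound, and Lemmas 6 and 5 for a lower bound. ∎

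### 3.4. The average dwell time

An average dwell time permits bursts of closely spaced switches. The next theorem shows that differences of the two delays then disappear as possible orders.

**Theorem 3** Let system (1) satisfy Assumption 1. There is an integer $R$, depending only on the matrices and on $\Delta$, such that for all $d_h,d_v\ge R$ one of the numbers $\ell\in\{1,d_h,d_v\}$ satisfies

$$R^{-1}\ell\le\tau_a^*(d_h,d_v)\le R\ell.$$

**Proof** Suppose not. Then there are delays $d_h^\nu,d_v^\nu\ge\nu$ with $\tau_a^*(d^\nu)/\ell\notin[1/\nu,\nu]$ for all three values of $\ell$. Pass to a subsequence satisfying Definition 4(i). Choose $\tau_\nu\to\infty$ so slowly that $\tau_\nu\ll|t_\nu(g)|$ whenever $|t_\nu(g)|\to\infty$. The sequence is then separated, and its clusters are the cosets of $\mathbb Z$. As before, we may assume that every $t_\nu$ is defined on $T$.

In Steps 1–3, fix $\nu$ with $\tau_a^*(d^\nu)>1$. Take $\tau_a\ge\tau_a^*(d^\nu)/2$ and $N_0$ with $\lambda(S(N_0,\tau_a))>0$.

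*Step 1: an unstable periodic signal.* Let $\Phi^\omega(m,s)$ be the transition matrix of the homogeneous part of (4) for the state $(\hat x_m,\dots,\hat x_{m-\bar D+1})$. Its upper left block is $H^\omega(m,s)$. By submultiplicativity, the supremum of $\|\Phi^\omega(m,0)\|$ over $z$ and $S(N_0,\tau_a)$ is $e^{\mu m+o(m)}$ for some $\mu>0$.

Let $V$ be the set of words of $\Delta+1$ values of a signal, and let $n'=n\bar D|V|$. Cut a maximizing product of length $n'p$ into $n'$ pieces of length $p$. Label each cut by the preceding $\Delta+1$ values. Lemma 2 gives a closed walk whose spectral radius per piece is at least $e^{\mu p-o(p)}$, which exceeds one for large $p$.

Since the labels match, the pieces join to a periodic signal. For $p\ge N_0\tau_a$ it has at most $2/\tau_a$ switches per unit time over a period. We now use the identity $\limsup_j|\mathrm{tr}\,\Phi^j|^{1/j}=\rho(\Phi)$. It gives $\varepsilon>0$ and arbitrarily large periods $m$ of this signal with $|\mathrm{tr}\,\Phi^\omega(m,0)|\ge e^{\varepsilon m}$.

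*Step 2: one marked instant.* Lower all lags to zero one instant at a time. Then overwrite the signal by $(1,1)$ from left to right, again one instant at a time. Make each change simultaneously in all periods. This takes at most $2m$ changes, and every intermediate signal has at most $2m/\tau_a+2$ switches per period. For the final signal the trace tends to zero as $m\to\infty$.

Hence two consecutive signals $\omega^0,\omega^1$ have traces differing by at least $e^{\varepsilon m}/(4m)$. By cyclic invariance of the trace, we may assume that they differ at the multiples of $m$. Then only the first block row of $(\Phi^{\omega^1}-\Phi^{\omega^0})(m,0)$ is nonzero. Its trace therefore equals that of $(H^{\omega^1}-H^{\omega^0})(m,0)$.

The sum (2) has at most $(m+1)^2$ terms. So for a sufficiently large $m$ there is a count $g^\nu$ with $t_\nu(g^\nu)=m$ and

$$\left|\mathrm{tr}\left(G^{\omega^1}-G^{\omega^0}\right)(g^\nu;0)\right|>2n.\tag{13}$$

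One of these two path sums has norm above $1$. Lemma 3 then gives $|g^\nu|\le Cm/\tau_a$ for $m\ge\tau_a$, with $C$ independent of $\nu$. Consequently

$$\tau_a^*(d^\nu)\le2C\,\frac{t_\nu(g^\nu)}{|g^\nu|}\le2C\max\{t_\nu(e_j):g_j^\nu>0\}.\tag{14}$$

*Step 3: a certificate.* Suppose that $g_1^\nu+g_2^\nu>0$, and put $L=t(g^\nu)\notin\mathbb Z$. On $T$ take the map $\omega^0\circ t_\nu$, and a second map obtained from it by putting the value $\omega^1(0)$ on $\mathbb ZL$. Both are $L$-periodic. Since $m$ is large, both restrict to signals on every cluster.

Only finitely many of their values occur on paths from $0$ to $L$. We may therefore freeze them at matched values far to the left and right in each cluster, in the same $L$-periodic way for both. They then become limit signals.

The matrix in (13) is a coefficient of the polynomial $X_1(w)$ defined by (3) with $v_1=L$. By Cauchy's estimate, $|\mathrm{tr}\,X_1|>2n$ for some unimodular $w$. Thus $\rho(X_1)>2$, and we have a certificate with $J=1$.

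*Step 4: conclusion.* Let $E$ consist of $0$ and of those $j\in\{1,2\}$ for which $g_j^\nu>0$ for at least one $\nu$. Put $\ell_\nu=\max_{j\in E}t_\nu(e_j)$, which is $1$, $D_h^\nu$ or $D_v^\nu$. By (14), $\tau_a^*(d^\nu)=O(\ell_\nu)$.

For each nonzero $j\in E$, Step 3 supplies one fixed certificate with $t_\nu(L)\ge t_\nu(e_j)$ for all $\nu$. Lemma 5 gives $\tau_a^*(d^\nu)\ge t_\nu(e_j)/\chi$ for all large $\nu$. Together with $\tau_a^*\ge1$, this shows $\tau_a^*(d^\nu)\asymp\ell_\nu$, a contradiction. ∎

## 4. Numerical example

The following family shows that every beat occurs. The bounded case $a=b=0$ is already given by any system with one mode that satisfies Assumption 1.

**Theorem 4** Let $a,b\ge0$ be integers, not both zero. There is a system (1) with $N=2$ that satisfies Assumption 1 and has the following thresholds for $\Delta=1$ and all delays. Put

$$\delta=|aD_h-bD_v|,\qquad L=2+2(aD_h+bD_v).$$

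If $\delta\le1$, then $\tau^*=\tau_a^*=1$. If $\delta\ge2$, then

$$\tau^*=\delta+1,\qquad\tau_a^*=\frac{L}{\log_2(8/3)}.\tag{15}$$

**Proof** We describe the matrices by a directed graph whose vertices are scalar state components. A delayed edge is an entry of $A_d^1=A_d^2$, and a direct edge is an entry of $A^k+B^kK^l$. We use three kinds of vertices, each with one outgoing edge:

- $\mathsf H$ is horizontal, with a delayed edge of weight $1$;
- $\mathsf V$ is vertical, with a delayed edge of weight $1$;
- $\mathsf G_\pm$ is horizontal, with a direct edge of weight $\pm\frac34(k-l)$.

A horizontal root has direct edges of weight $1$ to the first vertices of the two chains $\mathsf H^a\mathsf G_+\mathsf V^b$ and $\mathsf V^b\mathsf G_-\mathsf H^a$. Both chains lead into a third chain $\mathsf H^a\mathsf V^b$, which leads back to the root. If $b=0$, add an isolated vertical component.

To write this in the form (1), let $A_0$ contain the two root edges and let $B_0$ contain the two entries $\pm\frac34$. Take $A^k=A_0+kB_0$, $B^k=B_0$ and $K^l=-lI$. For $k=l$ the graph has no cycle, so the matrices in Assumption 1 are nilpotent.

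Write $\psi(m)=k-l$ when $\omega(m)=(k,l)$. It is nonzero only at switches with lag one. Its sign is the direction of the switch, and it is never nonzero at two adjacent instants.

Both cycles through the root take time $L$ and carry the same power of $z$. Up to a unimodular factor, a circuit starting at time $s$ multiplies the root component by

$$\gamma(s)=\tfrac34\left(\psi(s+2+aD_h)-\psi(s+2+bD_v)\right).$$

Every cycle passes through the root. So $\lambda(S)$ is the worst growth rate, per unit time, of the products $\gamma(s)\gamma(s+L)\gamma(s+2L)\cdots$.

We have $|\gamma|\le3/4$ unless the two sampled instants are distinct switches with lag one. This is impossible if $\delta\le1$, or if the dwell time exceeds $\delta$. If $\delta\ge2$, switch with lag one at both sampled instants of every circuit. Then $|\gamma|=3/2$, and the gaps between switches are $\delta$ and $L-\delta\ge\delta$. This proves the formula for $\tau^*$ and the case $\delta\le1$.

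A circuit containing $\chi$ switches has $|\gamma|\le\frac382^\chi$. For $\delta\ge2$, equality is attained with $\chi=1$ and with $\chi=2$ by switching at one or both sampled instants. Mixing these two kinds of circuit evenly, we obtain exponential growth for every mean number of switches per circuit in $(\log_2(8/3),2]$. By the upper bound, no smaller mean gives growth. This proves the formula for $\tau_a^*$. ∎

For $a=b=1$ the system has nine state components, and Theorem 4 gives the following values.

| $d_h$ | $d_v$ | $\tau^*$ | $\tau_a^*$ (rounded) |
|---|---|---|---|
| 100 | 100 | 1 | 1 |
| 100 | 102 | 3 | 289.7 |
| 100 | 110 | 11 | 301.1 |
| 100 | 150 | 51 | 357.6 |
| 150 | 150 | 1 | 1 |

In the second row, a dwell time of $3$ guarantees exponential stability, while an average dwell time of $289$ does not. The last two rows show that lengthening one delay can remove every restriction on the switching. Along $d_v=d_h+\lfloor\sqrt{d_h}\rfloor$, the minimum dwell time grows like $\sqrt{d_h}$. All these effects are caused by a lag of one step: with synchronous switching, the state of this system vanishes after finitely many steps.

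## 5. Conclusion

We have determined the possible orders of the dwell times of system (1) for long delays, a fixed lag bound and strongly delay-independently stable matched subsystems. For nondegenerate systems the minimum dwell time is comparable to one of finitely many expressions $1+|ad_h-bd_v|$, and every such expression occurs for some system. The critical average dwell time is comparable to $1$, $d_h$ or $d_v$, whether or not the system is degenerate.

The constants in Theorems 2 and 3 come from compactness arguments and are not explicit. We do not know whether other orders of the minimum dwell time occur when a radius equals one. Uncertainties that vary with the position $(i,j)$, as allowed in [5], also remain to be treated.
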